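# Two-Sample Covariance Testing with Data-Driven Transformations: Gaussian Populations Are Least Favorable

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonsingular linear transformation preserves the equality of two covariance matrices but changes the value of a studentized $\ell_2$-type statistic. Choosing the transformation after seeing the data therefore calls for a larger critical value. We ask which populations require the largest one. After division by an observable moment ratio, the supremum of the statistic over all transformations is at most $\{4/3+o_P(1)\}p$ under the null hypothesis, and Gaussian populations attain this bound. We assume only that the dimension $p$ grows more slowly than the sample sizes and that standardized linear projections have a bounded moment of some order above four. If all projections have kurtosis at least three, the largest squared studentized variance difference over all directions is at most $\{2+o_P(1)\}p$, again with equality for Gaussian data. The main tool is a Sudakov–Fernique inequality for an indefinite metric, which we prove by a maximum principle. It also gives a closed-form bound, valid for every data set, on the selection-adjusted multiplier-bootstrap critical value.

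## 1 Introduction

Comparing the covariance matrices of two populations is a basic task in multivariate analysis. In high dimensions, tests usually sum the squared differences between sample covariance entries (Li and Chen, 2012) or take the largest standardized difference (Cai, Liu and Xia, 2013). The outcome of either approach depends on the coordinates in which the data are recorded.

The present work is motivated by Shu and Zhu (2026), who use this dependence deliberately. They apply a nonsingular matrix $A$ to both samples and then average the squared, studentized covariance differences. Their theory covers a deterministic $A$ and accurate estimates of it, and they leave adaptive selection for future work. Their recommended construction already admits many choices, since infinitely many matrices map the pooled covariance to a given equicorrelation target. Suppose an analyst may use any transformation after inspecting the data. How large must the critical value be, and which populations are the worst?

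For Gaussian data, protection against an arbitrary choice of direction goes back to Roy (1953) and Scheffé (1953). Normal-theory tests of variances are, however, sensitive to kurtosis (Box, 1953), which is the reason for studentizing. Once the studentizer depends on the direction, the maximal statistic is no longer an eigenvalue. Its law involves the whole fourth-moment tensor, and each bootstrap draw requires the global solution of a nonconvex problem.

The closest results concern extreme eigenvalues of sample covariance matrices. Exact constants are known for independent coordinates (Bai and Yin, 1993) and under concentration conditions on norms of projections (Chafaï and Tikhomirov, 2018). Under moment conditions on one-dimensional projections alone, Yaskov (2014) and Oliveira (2016) bound the smallest eigenvalue at the correct rate, with constants that are not sharp. The two-sided bound of Tikhomirov (2018) has unspecified constants and involves the largest observation. Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2022) remove that term by using robust estimators, again with unspecified constants. We know of no earlier sharp constant for the studentized problem over such a class of distributions.

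Our contribution has three parts. First, we reduce selection among all transformations, exactly, to selection of one direction. Second, we prove a Gaussian comparison inequality that bounds the resulting supremum by $4p/3$ in mean square, whatever the fourth-moment tensor. Third, we transfer this bound to heavy-tailed samples with $p=o(\min(n_1,n_2))$ and show that Gaussian populations attain it. The result is a test that is valid for every selection rule and requires no resampling.

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Main Results

### 2.1 Problem Setup

For $i=1,2$, let $y_{i1},\ldots,y_{in_i}$ be independent i.i.d. samples in $\mathbb R^p$ with positive definite covariance matrices $\Sigma_i$. Write
$$
z_{ij}=y_{ij}-Ey_{ij},\qquad \tilde y_{ij}=y_{ij}-\bar y_i,\qquad \hat\Sigma_i=n_i^{-1}\sum_j\tilde y_{ij}\tilde y_{ij}^\top .
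$$
Let $\Delta=\Sigma_1-\Sigma_2$, $\hat\Delta=\hat\Sigma_1-\hat\Sigma_2$ and $n_{\min}=\min(n_1,n_2)$. The null hypothesis is $H_0:\Delta=0$. The two distributions may differ in every other respect.

For $u\in\mathbb R^p$, put $m_i(u)=E(u^\top z_{i1})^4$, $\hat m_i(u)=n_i^{-1}\sum_j(u^\top\tilde y_{ij})^4$, and
$$
\hat M(u)=\sum_{i=1}^2\frac{\hat m_i(u)}{n_i},\qquad
\hat D(u)=\sum_{i=1}^2\frac{\hat m_i(u)-(u^\top\hat\Sigma_iu)^2}{n_i}.
$$
Thus $\hat D(u)$ is the usual variance estimator for $u^\top\hat\Delta u$, and $\hat M(u)$ is its uncentered version.

**Assumption 1.** There are constants $q\in(4,6]$ and $K\ge1$ such that $E|u^\top z_{i1}|^q\le K(u^\top\Sigma_iu)^{q/2}$ for all $u$ and $i$.

**Assumption 2.** $p\to\infty$ and $p/n_{\min}\to0$.

**Assumption 3.** There is a constant $\kappa>1$ such that $m_i(u)\ge\kappa(u^\top\Sigma_iu)^2$ for all $u$ and $i$.

**Remark 1.** These conditions are invariant under nonsingular transformations. They place no restriction on the spectra of the $\Sigma_i$, and they require neither independent coordinates nor concentration of $\|z_{ij}\|$. Assumption 3 is needed only for the bound that uses $\hat D$.

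### 2.2 Test Statistic

Given $A$, let $x_{ij}=A\tilde y_{ij}$ and let $\hat\sigma_{i,kl}$ denote the entries of $A\hat\Sigma_iA^\top$. Define
$$
\hat M_{kl}=\sum_{i=1}^2n_i^{-2}\sum_jx_{ijk}^2x_{ijl}^2,\qquad
\hat D_{kl}=\hat M_{kl}-\sum_{i=1}^2\frac{\hat\sigma_{i,kl}^2}{n_i},\qquad
T_{kl}=\frac{\hat\sigma_{1,kl}-\hat\sigma_{2,kl}}{\hat D_{kl}^{1/2}}.
$$
With $d=p(p+1)/2$, the statistic of Shu and Zhu (2026) is
$$
T_n(A)=\frac1d\sum_{k\le l}T_{kl}^2 .
$$
Throughout, $A$ ranges over nonsingular matrices for which every $\hat D_{kl}$ is positive. We also use a moment ratio and a variance-weighted version of $T_n$:
$$
\Gamma_n(A)=\frac{d^{-1}\sum_{k\le l}\hat M_{kl}}{\min_{k\le l}\hat D_{kl}},\qquad
S_n(A)=\frac{\sum_{k\le l}\hat D_{kl}T_{kl}^2}{\sum_{k\le l}\hat D_{kl}}.
$$
Both are computed from the arrays already needed for $T_n(A)$.

Let $\hat S$ be a positive definite, possibly regularized, pooled covariance estimate, and let $\Sigma_{\rm tar}(\rho)=(1-\rho)I_p+\rho\mathbf 1\mathbf 1^\top$. The transformations that map $\hat S$ to an equicorrelation target are
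$$
A=\Sigma_{\rm tar}(\rho)^{1/2}\,O\,\hat S^{-1/2},\qquad 0\le\rho<1,\quad O\text{ orthogonal}.\tag{1}
$$
Shu and Zhu take $O=I_p$. Finally, define the directional suprema
$$
Q_n=\sup_{\hat M(u)>0}\frac{(u^\top\hat\Delta u)^2}{\hat M(u)},\qquad
R_n=\sup_{\hat D(u)>0}\frac{(u^\top\hat\Delta u)^2}{\hat D(u)}.
$$

**Theorem 1.** *For any data set for which $\hat D(\cdot)$ is not identically zero,*
$$
\sup_A\frac{T_n(A)}{\Gamma_n(A)}=Q_n,\qquad \sup_AS_n(A)=R_n\le\sup_AT_n(A).
$$
*These relations also hold when $A$ is restricted to the family (1), and when $\hat\Delta$ is replaced in the numerators by any symmetric matrix.*

Theorem 1 is a version of Roy's union–intersection principle. It shows that free selection within the equicorrelation family costs as much as selection among all transformations.

### 2.3 Gaussian Comparison and Bootstrap Calibration

We first bound the Gaussian counterpart of $Q_n$. The key step is the following inequality.

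**Theorem 2.** *Let $\mathcal S$ be a finite set of triples $(a,b,\phi)\in\mathbb R^m\times\mathbb R^{m'}\times\mathbb R^{m''}$ that is invariant under $(a,b,\phi)\mapsto(-a,-b,\phi)$. Suppose that any two of its elements satisfy*
$$
\|\phi-\phi'\|^2\le\|a-a'\|^2-\|b-b'\|^2.\tag{2}
$$
*If $g$ is a standard Gaussian vector in $\mathbb R^{m''}$, then*
$$
E\max_{\mathcal S}\{2g^\top\phi-\|a\|^2+\|b\|^2\}\le m.
$$

When $b\equiv0$, this follows from the Sudakov–Fernique inequality with drift (Vitale, 2000; Chatterjee, 2005). For general $b$, that comparison leaves the term $\|b\|^2$ uncontrolled. Our proof combines the usual Gaussian interpolation with a saddle point that moves along the interpolation path.

For $\alpha\in(0,1)$, set
$$
c_\alpha=\Big\{\sqrt{4p/3}+\sqrt{2\log(2/\alpha)}\Big\}^2 .
$$

**Theorem 3.** *Let $\mu$ be a finite measure on $\mathbb R^p$ with finite fourth moments, and put $M(u)=\int(u^\top y)^4d\mu(y)$. Let $G$ be a centered Gaussian symmetric matrix satisfying*
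$$
E\{\operatorname{tr}(GB)\}^2\le\int(y^\top By)^2d\mu(y)\quad\text{for all symmetric }B.\tag{3}
$$
*Define $Z_\pm=\sup_{M(u)>0}(\pm u^\top Gu)_+/M(u)^{1/2}$. Then*
$$
EZ_\pm^2\le\frac{4p}3,\qquad P\{\max(Z_+^2,Z_-^2)\ge c_\alpha\}\le\alpha.
$$
*If equality holds in (3) and $M(u)>0$ for all $u\ne0$, then also $EZ_\pm^2\ge p/6$.*

The bound holds in every dimension and involves no feature of $\mu$. The lower bound shows that its order is correct for every full-dimensional $\mu$.

**Remark 2.** The following observation suggested Theorem 3 but is not used in its proof. With equality in (3), the normalized process induces a Riemannian metric on the surface $\{M=1\}$. This metric is $4/3$ times the centro-affine metric, whose volume is largest for ellipsoids (Lutwak, 1996).

The multiplier-bootstrap statistic $T_n^{\rm mb}(A)$ is obtained from $T_n(A)$ by replacing $\hat\Delta$ with
$$
G^{\rm mb}=\sum_{i=1}^2\frac{(-1)^{i-1}}{n_i}\sum_je_{ij}(\tilde y_{ij}\tilde y_{ij}^\top-\hat\Sigma_i),
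$$
where the $e_{ij}$ are independent standard normal variables.

**Corollary 1.** *For all $n_1,n_2,p$ and every data set as in Theorem 1,*
$$
P\Big\{\sup_A T_n^{\rm mb}(A)/\Gamma_n(A)\ge c_\alpha\ \Big|\ \text{data}\Big\}\le\alpha .
$$

### 2.4 Size under Data-Driven Transformations

The next theorem shows that the same constant governs the actual samples.

**Theorem 4.** *Under Assumptions 1 and 2,*
$$
\sup_{u\ne0}\frac{\{u^\top(\hat\Delta-\Delta)u\}^2}{\hat M(u)}\le\Big\{\frac43+o_P(1)\Big\}p .
$$
*If Assumption 3 also holds, then*
$$
\sup_{u\ne0}\frac{\{u^\top(\hat\Delta-\Delta)u\}^2}{\hat D(u)}\le\Big\{\frac{4\kappa}{3(\kappa-1)}+o_P(1)\Big\}p .
$$

Under $H_0$, the two left-hand sides are $Q_n$ and $R_n$. Under an alternative, the theorem gives simultaneous confidence intervals for all variance differences $u^\top\Delta u$. The first constant is sharp, and so is the second for every $\kappa\ge3$.

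**Theorem 5.** *Suppose Assumption 2 holds and $z_{ij}=\zeta_{ij}\Sigma^{1/2}g_{ij}$. Here the $g_{ij}$ are standard Gaussian vectors, and the $\zeta_{ij}$ are i.i.d. positive scalars independent of them. Let $\zeta_{ij}$ have a fixed law on at most two values, with $E\zeta_{ij}^2=1$ and $3E\zeta_{ij}^4=\kappa$. Then, in probability,*
$$
\frac{Q_n}p\to\frac43,\qquad\frac{R_n}p\to\frac{4\kappa}{3(\kappa-1)}.
$$
*For Gaussian populations, that is, $\zeta_{ij}\equiv1$, we also have $p^{-1}\sup_AT_n(A)\to2$ in probability.*

Thus Gaussian populations are least favorable for $Q_n$ to first order. They are also least favorable for $R_n$ among populations whose projections have kurtosis at least three. In this sense, heavier tails cannot increase the cost of selection.

Fix $\varepsilon>0$, and let $\hat A$ be any transformation computed from the data, including the group labels. The proposed test rejects $H_0$ when
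$$
T_n(\hat A)>(1+\varepsilon)\,c_\alpha\,\Gamma_n(\hat A).\tag{4}
$$

**Corollary 2.** *Suppose $H_0$ holds.*

1. *Under Assumptions 1 and 2, the probability of (4) tends to zero for every selection rule.*
2. *If $p$ and the two populations are fixed, the fourth moments are finite and $n_{\min}\to\infty$, the limit superior of this probability is at most $\alpha$, even for $\varepsilon=0$.*
3. *If $1+\varepsilon$ is replaced by a constant below one, then for Gaussian populations under Assumption 2, some selection rule within (1) rejects with probability tending to one.*

### 2.5 Power Analysis

By Theorem 1, some transformation satisfies (4) exactly when $Q_n>(1+\varepsilon)c_\alpha$.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold and there are deterministic directions $u_n$ with*
$$
\liminf\frac{(u_n^\top\Delta u_n)^2}{p\{m_1(u_n)/n_1+m_2(u_n)/n_2\}}>\frac43(1+\varepsilon).
$$
*Then $P\{Q_n>(1+\varepsilon)c_\alpha\}\to1$.*

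A relative variance difference equal to a sufficiently large multiple of $(p/n_{\min})^{1/2}$ in one unknown direction is therefore enough. This statement concerns a successful search. The validity of (4) does not depend on whether the search finds the maximum.

## 3 Examples

**Independent components.** Shu and Zhu simulate linear transformations of independent Gaussian, centered chi-squared or Laplace variables. Rosenthal's inequality gives Assumption 1. If the components have kurtosis $\kappa_0\ge3$, a unit linear combination with coefficients $v_k$ has kurtosis $3+(\kappa_0-3)\sum_kv_k^4\ge3$. Under $H_0$ and Assumption 2, all three models therefore satisfy $\sup_AS_n(A)\le\{2+o_P(1)\}p$, for every common covariance matrix.

**Heavy tails.** Let $n_1=n_2=n$ and $z_{ij}=\zeta_{ij}g_{ij}$, where $P(\zeta_{ij}>t)\sim ct^{-r}$ with $r>4$. Assumption 1 holds. In the direction of the observation with the largest $\zeta_{1j}$, that observation contributes a term of order $pn^{2/r-1}$ to $u^\top\hat\Delta u$. The other observations and the centering contribute $O_P(n^{-1/2}+p/n)$. Hence $\|\hat\Delta\|_{\rm op}$ exceeds its Gaussian order $(p/n)^{1/2}$ once $p\gg n^{1-4/r}$. In contrast, Theorem 4 applies for all $p=o(n)$.

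**The range of dimensions.** Since $(u^\top\hat\Delta u)^2\le\max_i\hat m_i(u)$, we always have $Q_n\le\max(n_1,n_2)$. Test (4) therefore cannot reject when $p\ge\frac34\max(n_1,n_2)$. It is intended for dimensions that are large but well below the sample sizes.

## 4 Concluding Remarks

We determined the sharp first-order cost of choosing a null-preserving transformation from the data. For $T_n/\Gamma_n$, the worst-case cost is $4p/3$ and is attained by Gaussian populations. The bound holds for heavy-tailed populations with arbitrary dependence among coordinates, and it bounds the bootstrap critical value in every finite sample.

Two questions remain. We found the limit of $p^{-1}\sup_AT_n(A)$ without the factor $\Gamma_n$ only for Gaussian data. We also do not know whether the constant $4/3$ remains valid when $p$ is proportional to the sample sizes.

## Appendix

We write $\nu(h)=\int h\,d\nu$, and $P_n$ denotes an empirical average within one sample.

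**Lemma A.1.** *Let $\tilde m_i(u)=n_i^{-1}\sum_j(u^\top z_{ij})^4$. Under Assumptions 1 and 2, the following hold uniformly in $u\ne0$.*

1. $(u^\top\bar z_i)^2\le O_P(p/n_i)\,u^\top\Sigma_iu$.
2. $\tilde m_i(u)\ge\{1-o_P(1)\}m_i(u)$ *and* $\hat m_i(u)/\tilde m_i(u)=1+o_P(1)$.
3. $u^\top\hat\Sigma_iu\le u^\top\Sigma_iu+o_P(1)\hat m_i(u)^{1/2}$.

*Proof.* Drop the index $i$, and assume without loss of generality that $\Sigma=I_p$ and $\|u\|=1$. Part 1 follows from $E\|\bar z\|^2=p/n$.

For any fixed Lipschitz function $\psi$ on $\mathbb R^2$,
$$
\sup_{\|u\|,\|v\|\le1}|(P_n-E)\psi(u^\top z,v^\top z)|=O_P\{(p/n)^{1/2}\}.\tag{A.1}
$$
Indeed, Gaussian symmetrization and the Sudakov–Fernique inequality bound the mean of the left side by a constant times $E\|n^{-1}\sum_je_jz_j\|\le(p/n)^{1/2}$, where the $e_j$ are standard normal.

Apply (A.1) to $\min\{(u^\top z)^4,L^4\}$, whose mean is at least $m(u)-KL^{4-q}$. Since $m(u)\ge1$ and $L$ is arbitrary, the first claim in part 2 follows. The second follows from Minkowski's inequality, which gives $|\hat m^{1/4}-\tilde m^{1/4}|\le\|\bar z\|=o_P(1)$.

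For part 3, let $h=\min\{(u^\top z)^2,L^2\}$. By (A.1), $P_nh\le1+o_P(1)$. The empirical probability that $|u^\top z|>L$ is at most $L^{-2}P_nh$. The Cauchy–Schwarz inequality therefore gives
$$
u^\top\hat\Sigma u\le P_n(u^\top z)^2\le P_nh+L^{-1}\{\tilde m(u)P_nh\}^{1/2}.
$$
Now use part 2 and let $L\to\infty$. ∎

The next lemma uses Theorem 3, whose proof does not depend on it. It combines Lindeberg's method for a smoothed maximum (Chatterjee, 2006) with the perturbation argument of Audibert and Catoni (2011) and Oliveira (2016).

**Lemma A.2.** *Let $\xi_1,\ldots,\xi_n$ be independent random vectors in $\mathbb R^p$, let $s_j\in\{-1,1\}$, and put $f_j(u)=(u^\top\xi_j)^2$. Suppose that $Ef_j(u)^{q/2}\le K(\tau_j\|u\|^2)^{q/2}$, where $q$ and $K$ are as in Assumption 1, $\sum_j\tau_j^2\le2$, and $p\max_j\tau_j^2\to0$ as $p\to\infty$. Define*
$$
N(u)=\sum_js_j\{f_j(u)-Ef_j(u)\},\qquad V(u)=\sum_jf_j(u)^2.
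$$
*Then, for every fixed $\gamma>4/3$,*
$$
\sup_{\|u\|^4\le3p}\{2N(u)-\gamma V(u)\}\le p+o_P(p).
$$

*Proof.* Let $\varrho=(3p)^{1/4}$, and let $\pi$ be the uniform distribution on the centered ball $\mathcal B$ of radius $2\varrho$. Fix $\lambda\ge1$. Constants $C$ may depend on $q$, $K$ and $\lambda$.

With $\delta_j=4K\varrho^2\tau_j$, we have $Ef_j^{q/2}\le\delta_j^{q/2}$ on $\mathcal B$. Moreover,
$$
\max_j\delta_j\to0,\qquad\sum_j\delta_j^2\le Cp,\qquad\sum_j\delta_j^{q/2}=o(p).
$$
We may assume that $\delta_j\le1$. Let $G_j$ be centered Gaussian symmetric matrices with the covariances of $\xi_j\xi_j^\top$, independent of each other and of the data. Set
$$
w_j=s_j(f_j-Ef_j),\qquad
\ell_j=\max\{2w_j-\tfrac43f_j^2,\,-1\},\qquad
\ell_j'(u)=2u^\top G_ju-\tfrac43Ef_j(u)^2 .
$$
Define $F=\lambda^{-1}\log\pi\{\exp(\lambda\sum_j\ell_j)\}$, and define $F'$ in the same way from the $\ell_j'$. The matrix $\sum_jG_j$ satisfies (3) when $\mu$ is the sum of the laws of the $\xi_j$. By (A.7) below, $EF'\le E\sup_u\sum_j\ell_j'(u)\le p$.

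*Step 1: comparison of means.* Fix $j$ and drop it from the notation. For a probability measure $\nu$ on $\mathcal B$, put
$$
\Lambda(\nu)=2\lambda^2E\{\nu(w^2)-\nu(w)^2\}-\tfrac43\lambda\,\nu(Ef^2).
$$
We claim that, uniformly in $\nu$,
$$
E\log\nu(e^{\lambda\ell})\le\Lambda(\nu)+C\delta^{q/2},\qquad
E\log\nu(e^{\lambda\ell'})\ge\Lambda(\nu)-C\delta^{q/2}.\tag{A.2}
$$

Let $r=f+\delta$ and $h=e^{\lambda\ell}-1$. Then $|w|\le r$, $Er^{q/2}\le C\delta^{q/2}$ and $-1\le\ell\le3$. For $r\le1/4$ the truncation in $\ell$ is inactive and we use Taylor's formula. For $r>1/4$ we use the boundedness of $h$. Together these give
$$
\begin{aligned}
|h|&\le C\min(r,1),\\
|h-2\lambda w|&\le C\min(r^2,r)\le Cr^{q/2-1},\\
|h-2\lambda w-2\lambda^2w^2+\tfrac43\lambda f^2|&\le C\min(r^3,r^2)\le Cr^{q/2}.
\end{aligned}
$$
Consequently,
$$
E\nu(h)=2\lambda^2E\nu(w^2)-\tfrac43\lambda\nu(Ef^2)+O(\delta^{q/2}).
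$$
Hölder's inequality also gives
$$
|\nu(h)^2-4\lambda^2\nu(w)^2|\le C\nu(r^{q/2-1})\nu(r)\le C\nu(r^{q/2}),\qquad|\nu(h)|^3\le C\nu(r^{q/2}).
$$
The first inequality in (A.2) follows from $\log(1+x)\le x-x^2/2+x^3/3$, valid for $x>-1$, with $x=\nu(h)$.

For the second, let $\psi(t)=\log\nu(e^{t\ell'})$. Then
$$
E\psi'(0)=-\tfrac43\nu(Ef^2),\qquad E\psi''(0)\ge4E\{\nu(w^2)-\nu(w)^2\}.
$$
The derivative $\psi'''(t)$ is a third central moment under the tilted measure. Jensen's inequality therefore gives
$$
|\psi'''(t)|\le8\,\nu(|\ell'|^3e^{t\ell'})\,\nu(e^{-t\ell'}).
$$
Each $\ell'(u)$ is Gaussian, with mean $O(\delta^2)$ and standard deviation at most $2\delta$. By Fubini's theorem and the Cauchy–Schwarz inequality, $E|\psi'''(t)|\le C\delta^3$ for $0\le t\le\lambda$. Taylor's formula with integral remainder completes the proof of (A.2).

Now replace $\ell_j$ by $\ell_j'$ one index at a time. At step $j$, apply (A.2) conditionally, with
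$$
d\nu\propto\exp\Big\{\lambda\sum_{k<j}\ell_k'+\lambda\sum_{k>j}\ell_k\Big\}\,d\pi .
$$
This yields $EF\le EF'+C\sum_j\delta_j^{q/2}\le p+o(p)$.

*Step 2: concentration.* Let $F_{(j)}$ be $F$ with the $j$th summand omitted. Then $F-F_{(j)}=\lambda^{-1}\log\{1+\nu(h_j)\}$ for a random measure $\nu$ independent of $\xi_j$. Since $1+\nu(h_j)\ge e^{-\lambda}$, we have $|F-F_{(j)}|\le C\nu(r_j)$. The Efron–Stein inequality gives $\operatorname{Var}F\le C\sum_j\delta_j^2\le Cp$. Hence
$$
F\le p+o_P(p).\tag{A.3}
$$

*Step 3: removal of the smoothing.* Choose $\eta\in(0,1)$ with $\frac43(1+\eta)^3\le\gamma$. Let $E_v$ average over a vector $v$ uniform on the centered ball of radius $\eta\varrho$. For $\|u\|\le\varrho$, the density of $u+v$ with respect to $\pi$ is at most $(2/\eta)^p$. Since $2N-\frac43V\le\sum_j\ell_j$, Jensen's inequality gives
$$
E_v\{2N(u+v)-\tfrac43V(u+v)\}\le F+\frac p\lambda\log\frac2\eta .
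$$
Because $N$ is a quadratic form, $E_vN(u+v)=N(u)+E_vN(v)$. By convexity,
$$
V(u+v)\le(1+\eta)^3V(u)+(2/\eta)^3V(v).
$$
Therefore, simultaneously for all $\|u\|\le\varrho$,
$$
2N(u)-\gamma V(u)\le F+\frac p\lambda\log\frac2\eta+2|E_vN(v)|+\frac{32}{3\eta^3}E_vV(v).\tag{A.4}
$$
Both $E\{E_vV(v)\}$ and $E\{E_vN(v)\}^2$ are at most $6K\eta^4p$. The third term on the right of (A.4) is thus $O_P(p^{1/2})$, and the fourth has mean at most $64K\eta p$. Take $\eta$ small and then $\lambda$ large. Markov's inequality and (A.3) complete the proof. ∎

**Proof of Theorem 1.** Let $B$ be the symmetric matrix in the numerators, and let $w_{kl}$ be the entries of $ABA^\top$. Since $\hat D$ is a nonzero nonnegative polynomial and $\hat M\ge\hat D$, both are positive on a dense set. If $Q_n<\infty$, continuity gives $(u^\top Bu)^2\le Q_n\hat M(u)$ for all $u$. In particular, $w_{kk}^2\le Q_n\hat M_{kk}$ for every matrix $A$.

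The three sums $\sum_{k,l}w_{kl}^2$, $\sum_{k,l}\hat M_{kl}$ and $\sum_{k,l}\hat D_{kl}$ are weighted sums of squared Frobenius norms. They are unchanged when $A$ is replaced by $OA$ with $O$ orthogonal. Choosing $O$ to diagonalize $ABA^\top$ shows that
$$
\sum_{k,l}w_{kl}^2\le Q_n\sum_{k,l}\hat M_{kl}.
$$
Add the diagonal inequalities for the original $A$ and divide by two. We obtain
$$
\frac{T_n(A)}{\Gamma_n(A)}\le\frac{\sum_{k\le l}w_{kl}^2}{\sum_{k\le l}\hat M_{kl}}\le Q_n .
$$
The same argument with $\hat D$ in place of $\hat M$ gives $S_n(A)\le R_n$.

Conversely, as $\rho\uparrow1$, the matrix (1) tends to $\mathbf 1u^\top$ with $u=p^{-1/2}\hat S^{-1/2}O^\top\mathbf 1$. Every direction arises from some $O$. If $\hat D(u)>0$, then $T_n(A)$ and $S_n(A)$ tend to $(u^\top Bu)^2/\hat D(u)$, while $\Gamma_n(A)\to\hat M(u)/\hat D(u)$. Taking suprema over this dense set of directions proves the reverse inequalities. ∎

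**Proof of Theorem 2.** Fix $\lambda>0$. For $t\in[0,1]$, $x\in\mathbb R^m$ and $y\in\mathbb R^{m'}$, define
$$
\Psi(t,x,y)=\frac1\lambda E\log\sum_{\mathcal S}\exp\Big[\lambda\big\{2\sqrt t\,g^\top\phi-\|x-a\|^2+\|y-b\|^2\big\}\Big].
$$
Write $\Psi=\Psi_0-\|x\|^2+\|y\|^2$. The function $\Psi_0$ is convex in $(x,y)$ and has a uniformly bounded gradient in these variables.

Let $\operatorname{Cov}$ denote covariance under the probability weights on $\mathcal S$ proportional to the summands. The Hessian of $\Psi_0$ is $4\lambda$ times the expected covariance matrix of the stacked vector $(a,-b)$. Being positive semidefinite, it can be written as
$$
\begin{pmatrix}U^\top U&U^\top W\\W^\top U&W^\top W\end{pmatrix},
$$
where $U$ has $m$ columns and $W$ has $m'$ columns.

For $t>0$, Gaussian integration by parts gives $\partial_t\Psi=2\lambda E\operatorname{tr}\operatorname{Cov}(\phi)$. Averaging (2) over two independent draws from the weights gives $\operatorname{tr}\operatorname{Cov}(\phi)\le\operatorname{tr}\operatorname{Cov}(a)-\operatorname{tr}\operatorname{Cov}(b)$. Hence
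$$
\partial_t\Psi\le\tfrac12(\|U\|_F^2-\|W\|_F^2).\tag{A.5}
$$

Put $\psi(t,x)=\min_y\Psi(t,x,y)$. The minimizer is unique by strong convexity, and it is bounded uniformly in $(t,x)$. Thus $\psi$ is continuous, and it is smooth for $t>0$ by the implicit function theorem. Evaluating at the minimizer, we have $\partial_t\psi=\partial_t\Psi$ and
$$
\begin{aligned}
\nabla_x^2\psi&=U^\top U-2I-U^\top W(W^\top W+2I)^{-1}W^\top U\\
&=2U^\top(WW^\top+2I)^{-1}U-2I .
\end{aligned}
$$
If $\nabla_x^2\psi\preceq0$ at some point, then $UU^\top\preceq WW^\top+2I$ there. Take the trace over the range of $U$, which has dimension at most $m$. This gives $\|U\|_F^2\le\|W\|_F^2+2m$. By (A.5),
$$
\nabla_x^2\psi\preceq0\quad\Longrightarrow\quad\partial_t\psi\le m.\tag{A.6}
$$

Since $\psi(t,x)\le\Psi(t,x,0)\to-\infty$ as $\|x\|\to\infty$, uniformly in $t$, the function $\psi(t,x)-(m+\eta)t$ attains its maximum for every $\eta>0$. At a maximum with $t>0$, we would have $\nabla_x^2\psi\preceq0$ and $\partial_t\psi\ge m+\eta$, contradicting (A.6). The maximum is therefore at $t=0$. Letting $\eta\to0$ gives
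$$
\psi(1,0)\le m+\sup_x\psi(0,x).
$$

By (2), $a\mapsto b$ is a well-defined 1-Lipschitz map on a subset of $\mathbb R^m$. Kirszbraun's (1934) theorem extends it to a 1-Lipschitz map on all of $\mathbb R^m$. For each $x$ there is thus a $y$ with $\|y-b\|\le\|x-a\|$ throughout $\mathcal S$. Hence $\psi(0,x)\le\lambda^{-1}\log|\mathcal S|$.

Finally, the symmetry of $\mathcal S$ makes the convex function $y\mapsto\Psi(1,0,y)$ even, so it is minimized at zero. Therefore
$$
E\max_{\mathcal S}\{2g^\top\phi-\|a\|^2+\|b\|^2\}\le\Psi(1,0,0)=\psi(1,0)\le m+\lambda^{-1}\log|\mathcal S|.
$$
Let $\lambda\to\infty$. ∎

**Proof of Theorem 3.** Write $u^\top Gu=g^\top\phi(u)$, where $g$ is standard Gaussian and $\phi$ is even. Put $u^*=\int(u^\top y)^3y\,d\mu(y)$. We use a case of the Stroock–Varopoulos inequality, which follows from the identity
$$
\tfrac43(s-t)(s^3-t^3)-(s^2-t^2)^2=\tfrac13(s-t)^4 .
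$$
Together with (3) for $B=uu^\top-vv^\top$, it gives
$$
\|\phi(u)-\phi(v)\|^2\le\tfrac43(u-v)^\top(u^*-v^*).
$$
Following Minty (1962), set $a(u)=(u+u^*)/\sqrt3$ and $b(u)=(u-u^*)/\sqrt3$. The right side above equals $\|a(u)-a(v)\|^2-\|b(u)-b(v)\|^2$. Also, $a$ and $b$ are odd, and $\|a(u)\|^2-\|b(u)\|^2=\frac43M(u)$.

Apply Theorem 2 to increasing finite symmetric sets that contain zero and have dense union. Monotone convergence yields
$$
E\sup_u\{2u^\top Gu-\tfrac43M(u)\}\le p.\tag{A.7}
$$
Optimizing along each ray shows that this supremum equals $\frac34Z_+^2$. The same argument applies to $-G$, so $EZ_\pm^2\le4p/3$. Since $\|\phi(u)\|^2\le M(u)$, both $Z_\pm$ are 1-Lipschitz functions of $g$. Gaussian concentration gives $P(Z_\pm\ge\sqrt{4p/3}+s)\le e^{-s^2/2}$, which proves the tail bound.

For the lower bound, we use the position of Lewis (1978). Maximize $|\det L|$ subject to $\int\|Ly\|^4d\mu=p$, and replace $y$ by $Ly$ and $G$ by $LGL^\top$. This does not change $Z_\pm$. The first-order condition is $\int\|y\|^2yy^\top d\mu=I_p$. It implies, for symmetric $B$,
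$$
\int(y^\top By)^2d\mu\le\int\|y\|^2\|By\|^2d\mu=\|B\|_F^2 .
$$
Equality in (3) gives $E\|G\|_F^2=p$. By symmetry, the positive part $G_+$ satisfies $E\|G_+\|_F^2=p/2$. Conditionally on $G$, average the inequality $u^\top Gu\le Z_+M(u)^{1/2}$ over $u\sim N(0,G_+)$. We obtain
$$
\|G_+\|_F^2\le Z_+\Big\{3\int(y^\top G_+y)^2d\mu\Big\}^{1/2}\le\sqrt3\,Z_+\|G_+\|_F .
$$
Hence $EZ_+^2\ge p/6$, and $Z_-$ has the same law as $Z_+$. ∎

**Proof of Corollary 1.** Let $\mu$ put mass $n_i^{-2}$ at each $\tilde y_{ij}$, so that $M=\hat M$. Centering reduces a sum of squares, so $G^{\rm mb}$ satisfies (3) conditionally on the data. Apply Theorems 1 and 3. ∎

**Proof of Theorem 4.** Both suprema are invariant under a common linear transformation. We may therefore assume that $n_1^{-1/2}\Sigma_1+n_2^{-1/2}\Sigma_2=I_p$. Apply Lemma A.2 to the vectors $\xi_{ij}=n_i^{-1/2}z_{ij}$, with $\tau_{ij}=n_i^{-1/2}$ and with opposite signs for the two samples. Its hypotheses follow from Assumptions 1 and 2.

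Here $V(u)=\sum_i\tilde m_i(u)/n_i$. By Lemma A.1, with probability tending to one,
$$
V(u)\ge\frac12\sum_i\frac{(u^\top\Sigma_iu)^2}{n_i}\ge\frac14\|u\|^4\quad\text{for all }u.
$$
On this event, rescale any $u\ne0$ so that $V(u)=3p/4$. Then $\|u\|^4\le3p$. Lemma A.2, applied with both choices of signs, gives
$$
2|N(u)|\le p+\tfrac34\gamma p+o_P(p)
$$
uniformly over such $u$. Since $\gamma>4/3$ is arbitrary,
$$
\sup_{u\ne0}N(u)^2/V(u)\le\{4/3+o_P(1)\}p .
$$

It remains to account for sample centering. We have
$$
u^\top(\hat\Delta-\Delta)u=N(u)-(u^\top\bar z_1)^2+(u^\top\bar z_2)^2 .
$$
By Lemma A.1, uniformly in $u$,
$$
(u^\top\bar z_i)^2\le O_P(pn_i^{-1/2})\|u\|^2=o_P(p^{1/2})V(u)^{1/2},\qquad\hat M(u)/V(u)=1+o_P(1).
$$
This proves the first assertion.

Under Assumption 3, parts 2 and 3 of Lemma A.1 give $(u^\top\hat\Sigma_iu)^2\le\{\kappa^{-1}+o_P(1)\}\hat m_i(u)$ uniformly. Thus $\hat D(u)\ge\{1-\kappa^{-1}-o_P(1)\}\hat M(u)$, and the second assertion follows. ∎

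**Proof of Theorem 5.** Take $\Sigma=I_p$ and put $\theta=n_1^{-1}+n_2^{-1}$. Assumptions 1 and 3 hold, so Theorem 4 supplies the upper bounds for $Q_n$ and $R_n$.

Condition on the $\zeta_{ij}$, and divide the observations into at most four cells according to sample and scale. Let cell $c$ have size $n_c$, scale $\zeta_c$ and Wishart matrix $W_c=\sum g_{ij}g_{ij}^\top$. Give it weight $\omega_c=(-1)^{i-1}\zeta_c^2/n_i$, where $i$ is its sample. With probability tending to one, $n_c$ is of order $n_i$. Moreover,
$$
\sum_c\omega_cn_c=O_P(\theta^{1/2}),\qquad\sum_c\omega_c^2n_c=\{1+o_P(1)\}\kappa\theta/3 .
$$

The matrices $Y_c=(W_c-n_cI_p)/\sqrt{n_cp}$ are independent and orthogonally invariant. Their spectral distributions converge to the semicircle law on $[-2,2]$ (Bai and Yin, 1988), and $\|Y_c\|_{\rm op}\le2+o_P(1)$ (Davidson and Szarek, 2001). Such matrices are strongly asymptotically free (Collins and Male, 2014). In particular, the extreme eigenvalues of any linear combination whose coefficients have unit Euclidean norm tend to $\pm2$.

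The extreme eigenvalues of $\sum_c\omega_cW_c$ are therefore $\pm\{2+o_P(1)\}(p\kappa\theta/3)^{1/2}$. The same is true of $\hat\Delta$, which differs from this matrix by $O_P(p\theta)$ in operator norm.

Let $u$ be a leading unit eigenvector of $\sum_c\omega_cW_c$. Given the $W_c$, the vector of values $u^\top g_{ij}$ in cell $c$ is uniform on a sphere of squared radius $u^\top W_cu=n_c\{1+o_P(1)\}$. Its fourth powers thus sum to $3n_c\{1+o_P(1)\}$. It follows that $\hat m_i(u)\to\kappa$ and $u^\top\hat\Sigma_iu\to1$ in probability. Hence
$$
(u^\top\hat\Delta u)^2\sim\tfrac43p\kappa\theta,\qquad\hat M(u)\sim\kappa\theta,\qquad\hat D(u)\sim(\kappa-1)\theta,
$$
where the ratios of the two sides tend to one in probability. This proves both limits.

Now suppose that the data are Gaussian. Theorem 1 gives $\sup_AT_n(A)\ge R_n=\{2+o_P(1)\}p$. For the upper bound, normalize the rows $a_k$ of $A$ to unit length, which does not change $T_n(A)$.

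Apply (A.1) to $\psi(s,t)=\min(s^2,L^2)\min(t^2,L^2)$ and let $L\to\infty$. Since $\|\bar z_i\|=o_P(1)$ and $\|\hat\Sigma_i-I_p\|_{\rm op}=o_P(1)$, we obtain, uniformly in $A,k,l$,
$$
\hat D_{kl}\ge\{1-o_P(1)\}\,\theta\{1+(a_k^\top a_l)^2\}.
$$
We claim that, for symmetric $B$ with $\|B\|_{\rm op}\le1$,
$$
\frac1{p^2}\sum_{k,l}\frac{(a_k^\top Ba_l)^2}{1+(a_k^\top a_l)^2}\le\frac12.\tag{A.8}
$$
By convexity in $B$, it suffices to treat $B^2=I_p$. Let $H=p^{-1}\sum_ka_ka_k^\top$. The inequality $(1+x)^{-1}\le1-x/2$ on $[0,1]$ and Jensen's inequality bound the left side of (A.8) by
$$
\operatorname{tr}(BHBH)-\tfrac12\{\operatorname{tr}(BH^2)\}^2\le x_++x_--\tfrac12(x_+-x_-)^2 .
$$
Here $x_\pm$ are the squared Frobenius norms of the diagonal blocks of $H$ on the two eigenspaces of $B$. If the first block has trace $s$, then $x_+\le s^2$ and $x_-\le(1-s)^2$. The last expression is nondecreasing in each variable on $[0,1]^2$ and equals $1/2$ at $(s^2,(1-s)^2)$. This proves (A.8).

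Each diagonal term in (A.8) is also at most $1/2$, so the average over $k\le l$ is at most $1/2$. Consequently,
$$
\sup_AT_n(A)\le\{1+o_P(1)\}\frac{\|\hat\Delta\|_{\rm op}^2}{2\theta}=\{2+o_P(1)\}p .\qquad∎
$$

**Proof of Corollary 2.** By Theorem 1, event (4) implies $Q_n>(1+\varepsilon)c_\alpha$. Under Assumption 2, $c_\alpha/p\to4/3$, so part 1 follows from Theorem 4. For part 3, choose $\hat A$ in (1) with $T_n(\hat A)/\Gamma_n(\hat A)\ge Q_n-1$ and apply Theorem 5.

For part 2, pass to a subsequence along which $n_{\min}/n_i\to\beta_i$. Let $\mu$ be the sum of the laws of $z_{11}$ and $z_{21}$ with weights $\beta_1$ and $\beta_2$. The central limit theorem shows that $n_{\min}^{1/2}\hat\Delta$ converges in distribution to a Gaussian matrix satisfying (3). Also, $n_{\min}\hat M\to M$ in probability, uniformly on the unit sphere, where $M$ is positive. Thus $Q_n$ converges in distribution to $\max(Z_+^2,Z_-^2)$, and Theorem 3 applies. ∎

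**Proof of Theorem 6.** Let $M_n=m_1(u_n)/n_1+m_2(u_n)/n_2$. Since $u_n$ is deterministic, Chebyshev's inequality gives $u_n^\top(\hat\Delta-\Delta)u_n=O_P(M_n^{1/2})$. Assumption 1 makes the standardized fourth powers uniformly integrable. The weak law of large numbers and Lemma A.1 then give $\hat M(u_n)/M_n\to1$ in probability. Therefore
$$
Q_n^{1/2}\ge\{1-o_P(1)\}\frac{|u_n^\top\Delta u_n|}{M_n^{1/2}}-O_P(1).
$$
The conclusion follows because $p\to\infty$ and $c_\alpha/p\to4/3$. ∎
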